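# Black-box Iterative Machine Teaching with One Bit of Feedback or None

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cross-space machine teaching, in which a teacher guides a gradient learner whose parameter and feature map are hidden. When the learner reports only predicted labels, the active teacher of Liu et al. (2018) uses $\tilde O(d^2\log^2\frac1\epsilon)$ samples, synthesizes its queries, and must be told the norm of the learner's parameter. The rescalable pool case was left open. We propose a calibrating teacher that works with any rescalable pool, needs no norm, and uses $O(d\log\frac d\epsilon)$ samples in expectation. An $\Omega(d\log\frac1\epsilon)$ lower bound holds even with synthesis. We then show that for losses such as the logistic loss, exams can be dropped entirely. One fixed sequence of length $O(\log^{3+\nu}\frac1\epsilon)$, for any $\nu>0$, teaches every learner whose feature map and learning rate lie within known bounds.

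## 1. Introduction

Machine teaching (Zhu, 2015) asks for the fewest examples that lead a learner to a given target. In its iterative form (Liu et al., 2017), the learner takes one gradient step per example, and a teacher who sees the learner's parameter can reach accuracy $\epsilon$ in $O(\log\frac1\epsilon)$ steps.

Liu et al. (2018) hide both the parameter and the learner's feature map. Their active teacher reconstructs the parameter by an exam before each step. This works well when the learner reports real-valued scores. When it reports only labels, their guarantee has three limitations: **i)** the norm of the hidden parameter must be supplied at every exam; **ii)** the total cost is $\tilde O(d^2\log^2\frac1\epsilon)$; and **iii)** the queries cannot be confined to a pool. The first and third are inherent in reconstruction by exam, since labels on a finite pool only locate the parameter within a cone.

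We avoid reconstruction. Each pool example has a scalar *gain*, which measures how strongly the learner reacts to it. The gains of $d$ examples are all the teacher needs, and they can be measured by driving the learner across its own decision boundary. This removes all three limitations.

For the logistic learner, even the gains need not be measured. We construct sequences whose outcome is almost independent of the gain, and obtain exponential teachability without a single query.

## 2. Related Work

The closest work is Liu et al. (2018), whose model we adopt. Lessard et al. (2019) treat teaching a known learner as optimal control. Liu et al. (2021) obtain exponential teachability by label synthesis, with guarantees for an omniscient teacher. Yeo et al. (2019) teach many square-loss learners at once, observing their parameters exactly or up to noise of order $\epsilon$. Dasgupta et al. (2019) teach a black-box learner with an unknown hypothesis class, and Devidze et al. (2020) study teachers with imperfect knowledge. Neither concerns gradient dynamics. To our knowledge, the 1-bit guarantee of Liu et al. (2018) has not been improved.

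We borrow several tools. Our outer loop is an inexact Kaczmarz (Gauss–Seidel) iteration. Its analysis follows Strohmer and Vershynin (2009) for random order, and the triangular truncation argument described by Oswald and Zhou (2017) for cyclic order. Steering a family of systems by one input is the subject of ensemble control (Khaneja and Li, 2005) and composite pulses (Brown et al., 2004). Our query-free construction uses a classical Poincaré normal form, and a filter with quadratically spaced taps modeled on Güntürk (2003).

## 3. Cross-Space Teaching from a Pool

**Teacher.** The teacher holds a target $v^*\in\mathbb R^d$ and a pool $\mathcal D\subset\mathbb R^d$. It knows the loss $\ell$, including the subgradient used at any kink.

**Learner.** The learner perceives $x$ as $\mathcal Gx$ for an unknown injective linear map $\mathcal G$. Given $(x,y)$, it takes a gradient step on $\ell(\langle w,\mathcal Gx\rangle,y)$ with an unknown constant learning rate $\eta$.

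**Representation.** Put $u=\mathcal G^\top w$ and $A=\eta\,\mathcal G^\top\mathcal G$. The goal is $\|u-v^*\|\le\epsilon$. The teacher knows only bounds $0<\mu<M$ and $B$ such that
$$\mu I\preceq A\preceq MI,\qquad \|u^0\|,\|v^*\|\le B.$$
These play the role of the spectral step-size condition and the compact domain in Liu et al. (2018).

**Interaction.** A teaching sample is a real multiple of a pool example, of norm at most $R$, together with a label. A query is a pool example $x$, and the answer is $\operatorname{sign}\langle u,x\rangle\in\{\pm1\}$, with ties broken arbitrarily. We count every answer, including answers to repeated queries.

**Pool.** We assume that $\mathcal D$ spans $\mathbb R^d$. Otherwise, project $u$ and $v^*$ onto its span and compress $A$ to it; the error is then the pool metric $\|\cdot\|_{\mathcal D}$ of Liu et al. (2018). Fix a basis $X=[x_1,\dots,x_d]$ of pool examples, rescaled to unit length, with $\lambda I\preceq XX^\top\preceq\Lambda I$ and $\lambda>0$. Synthesis-based and combination-based teachers can take an orthonormal basis, so our results apply to them with $\lambda=\Lambda=1$.

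Throughout, constants may depend on $\ell,R,B,\mu,M,\lambda,\Lambda$, but not on $d$ or on $\epsilon,\delta\in(0,\frac12]$.

## 4. The Calibrating Teaching Algorithm

### 4.1 General Algorithm

Fix a label $y_0$ and let $\phi(z)=-\partial_z\ell(z,y_0)$. A *step* $s\in[-R,R]$ at $x_i$ is the sample $(sx_i,y_0)$. It moves $u$ along $Ax_i$. In terms of the *score* $z=\langle u,x_i\rangle$ and the *gain* $a=a_i=x_i^\top Ax_i\in[\mu,M]$, it acts by
$$z\leftarrow z+a\,s\,\phi(sz).\tag{1}$$

**Assumption 1.** The function $\phi$ is nonincreasing and nonconstant, and $\phi(0)>0$. There is a finite set $\Sigma\not\ni0$ such that $\phi$ is Lipschitz on every bounded interval disjoint from $\Sigma$.

The teacher uses two routines, with a small constant $s_0$.

- **Move**$(b\to b')$ uses an estimated gain $\hat a$ and no queries. It takes steps $s_0\operatorname{sign}(b'-b)$, shortening the last one so that a simulated score with gain $\hat a$ travels from $b$ exactly to $b'$.
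- **Reset**$(t)$, for $0<t\le1$, needs no estimate. It makes a query with answer $\varsigma$, then alternates the step $-\varsigma s_0t$ with a query until the answer changes.

**Calibration.** The teacher plans a round trip from score $0$ that would close if $a=\hat a$. The trip includes a *probe* step $s_*$ at a score $z_*$ where the loss bends, with nominal value $\phi_*$ of $\phi$. The side on which the learner lands reveals whether $\hat a$ is too large or too small. The constants $s_0,s_*,z_*,\phi_*,c_1$ are fixed in Appendix A.2.

> **Algorithm 1. Calibration of $x_i$ to accuracy $\gamma$**
> 1. Set $\mathcal I=[\mu,M]$, and write $\Delta$ for its current length. Run Reset$(c_1\Delta)$.
> 2. While $\Delta>\gamma$, let $\hat a$ be the midpoint of $\mathcal I$ and do the following.
>    - (a) Run Move$(0\to z_*)$, take the step $s_*$, and run Move$(z_*+\hat as_*\phi_*\to0)$.
>    - (b) Query. Delete the top quarter of $\mathcal I$ if the answer is $+1$, and the bottom quarter otherwise.
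>    - (c) Restore $|z|\le c_1\Delta$ as in Appendix A.2.
> 3. Return the midpoint $\hat a_i$ of $\mathcal I$.

**Teaching.** Let $\theta_i=\langle v^*,x_i\rangle$. A *$t$-correction* at $x_i$ is any procedure that takes steps only at $x_i$ and ends with $|z-\theta_i|\le t$. A *sweep* consists of $d$ corrections, at independent uniform indices (random order) or at $1,\dots,d$ (cyclic order). Sweep $n$ uses the tolerance
$$t_n=\sqrt{\rho(1-\rho/2)^n/d},\tag{2}$$
where $\rho$ is given in Appendix A.1.

> **Algorithm 2. The calibrating teacher**
> 1. Calibrate $x_1,\dots,x_d$.
> 2. Perform sweeps $n=0,\dots,T-1$. For each correction, use $\hat a_i$ and run Move$(\theta_i\to0)$, Reset$(t_n/2)$, Move$(0\to\theta_i)$.

### 4.2 Specific Learners

Take $y_0=1$. All of the following learners satisfy Assumption 1.

**Regression learners.** The square loss gives $\phi(z)=1-z$, and the absolute loss gives $\phi(z)=\operatorname{sign}(1-z)$.

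**Logistic regression learner.** Here $\phi(z)=1/(1+e^z)$, and the probe detects the curvature of the loss.

**Support vector machine learner.** Here $\phi(z)=\mathbf 1[z<1]$, and the probe detects the kink at margin $1$.

## 5. Theoretical Results

**Definition** (Liu et al., 2018). A learner is *exponentially teachable* (ET) if accuracy $\epsilon$ can be reached with $\mathrm{poly}(\log\frac1\epsilon)$ teaching samples and queries in total.

Table 1 compares the guarantees. All proofs are in the Appendix.

| Teacher | Examples | Feedback | Total samples |
|---|---|---|---|
| Liu et al. (2018) | synthesis or combination | sign and norm | $\tilde O(d^2\log^2\frac1\epsilon)$ |
| Liu et al. (2018) | rescalable pool | sign | left open |
| Theorem 1 | rescalable pool | sign | $O(d\log\frac d\epsilon)$ |
| Theorem 2 | even synthesis | any one bit | $\Omega(d\log\frac1\epsilon)$ |
| Theorem 3 | rescalable pool | none | $O(d\log^2(2d)\log^{3+\nu}\frac d\epsilon)$ |

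*Table 1. Sample complexity for a general feature map and constant failure probability. The conditions on the loss are given in the theorems.*

### 5.1 Teaching with 1-Bit Feedback

**Theorem 1.** *Suppose Assumption 1 holds. With random order, the calibrating teacher achieves $\|\mathcal G^\top w-v^*\|\le\epsilon$ with probability at least $1-\delta$. Its expected total number of teaching samples and queries is*
$$O\Big(d\log\frac{d}{\epsilon\delta}\Big).$$
*With cyclic order it is deterministic, always succeeds, and uses $O(d\log^2(2d)\log\frac d\epsilon)$ samples.*

Thus every learner of Section 4.2 is ET from any rescalable pool with 1-bit feedback. This answers the first open problem of Liu et al. (2018). Identity, sigmoid and hinge feedback each determine a valid sign, so they are covered too.

**Teaching samples versus queries.** The improvement is in the total count, which is what ET measures. The synthesis-based active teacher spends only $O(\log\frac1\epsilon)$ of its budget on teaching samples, while ours spends comparable amounts on teaching and on queries.

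The next result shows that, for fixed $\delta$ and small $\epsilon\le1/d$, the total in Theorem 1 is optimal up to a constant.

**Theorem 2.** *Let $\ell$ be the hinge or absolute loss, or let $\partial_z\ell(z,y)$ be $L$-Lipschitz in $z$ for every $y$, with $\mu LR^2\le\frac12$. Suppose the teacher knows that $A=\mu I$, may synthesize any sample of norm at most $R$, and may ask arbitrary measurable yes/no questions. If it succeeds with probability at least $\frac34$ for every $\|u^0\|\le B$, then for some such $u^0$ its expected total number of samples is at least $\frac d2\log_2\frac B\epsilon-1$.*

### 5.2 Teaching without Feedback

**Assumption 2.** The function $\phi$ is real-analytic near $0$, with $\phi(0)>0$ and $\phi'(0)<0$.

This holds for the logistic, exponential, squared hinge and square losses.

**Theorem 3.** *Suppose Assumption 2 holds, and fix $\nu\in(0,1]$. There is a sequence of*
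$$O_\nu\Big(d\log^2(2d)\,\log^{3+\nu}\frac d\epsilon\Big)$$
*rescaled pool examples after which $\|\mathcal G^\top w-v^*\|\le\epsilon$ holds simultaneously for all $(\mathcal G,\eta,w^0)$ satisfying the bounds of Section 3. In particular, the learner is ET with no queries.*

**Source of the difficulty.** For the square loss with real labels, query-free teaching is classical: the label $\langle v^*,x\rangle$ makes $v^*$ a fixed point of every update. A logistic learner with binary labels has no such fixed point. Every nonzero example moves it, by an amount that depends on the unknown $A$. The proof makes these displacements cancel to exponential accuracy for all gains at once.

## 6. Discussions and Extensions

**Why the norm is unnecessary.** Signs are invariant under scaling, but the update (1) is not, and the probe exploits this. Some such property is needed. If $\partial_z\ell(z,y)$ depends on $z$ only through its sign, as for affine and perceptron losses, then $(u^0,A)$ and $(cu^0,cA)$ give identical answers and proportional trajectories for every $c>0$. For $c\ne1$, they cannot both approach a nonzero target.

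**Nonlinear feature maps.** Suppose $\mathcal G$ is only positively homogeneous, as for a bias-free ReLU network, and $\ell(z,y)$ depends only on $yz$. Then the sample $(|s|x_i,\operatorname{sign}s)$ still acts by (1), with gain $\eta\|\mathcal G(x_i)\|^2$. If $k$ pool examples have linearly independent student features, Theorems 1 and 3 apply in $\mathbb R^k$ to the linear map with columns $\mathcal G(x_i)$, given the bounds of Section 3 for that map. The teacher can therefore prescribe the learner's scores on those examples.

**Teaching a classroom.** The sequence in Theorem 3 teaches any number of unobserved students at once, even when each has its own feature map and learning rate.

## 7. Conclusions and Open Problems

Cross-space teaching does not require an estimate of the learner's parameter. Labels on a pool suffice for the optimal rate, and for the logistic learner a polylogarithmic rate needs no feedback.

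**The price of removing exams.** The optimal exponent of $\log\frac1\epsilon$ without feedback lies between $1$ and $3$ when Theorems 2 and 3 both apply. We do not know its value.

**The hinge loss without feedback.** Theorem 3 needs curvature at the origin, so it leaves this case open.

# Appendix

## A. Details of the Proofs

We first reduce teaching to corrections. We then implement corrections with and without feedback.

### A.1 Error Decomposition

Let $E=(u-v^*)^\top A^{-1}(u-v^*)$, so that $\mu E\le\|u-v^*\|^2\le ME$. A $t$-correction replaces $u$ by $u+\alpha_iAx_i$ for some scalar $\alpha_i$. It changes the residual $e=\langle u-v^*,x_i\rangle$ to $e'=e+\alpha_ia_i$, with $|e'|\le t$. Expanding the square gives
$$E'=E+\frac{e'^2-e^2}{a_i}\le E-\frac{e^2}M+\frac{t^2}\mu.\tag{3}$$

**Lemma 4.** *Suppose $\|u\|=O(1)$ initially. There is a known $\rho\in(0,1]$, with $1/\rho=O(1)$ for random order and $1/\rho=O(\log^2(2d))$ for cyclic order, such that $T$ sweeps with tolerances (2) satisfy the following.*

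1. *Before every correction, $\|u\|=O(1)$ surely.*
2. *At the end, $\mathbb E\|u-v^*\|^2=O((1-\rho/2)^T)$.*
3. *The sum of $1+|e|/t$ over all corrections has expectation $O(d(T+1/\rho))$.*

*For cyclic order these bounds hold without expectations.*

*Proof.* Part 1 follows from (3) and $\sum_ndt_n^2\le2$. Let $E_n$ be the expectation of $E$ before sweep $n$. We claim that
$$E_{n+1}\le(1-\rho)E_n+2dt_n^2/\mu.\tag{4}$$
Note that $\|X^\top(u-v^*)\|^2\ge\lambda\mu E$.

For random order, the conditional mean of $e^2$ is therefore at least $\lambda\mu E/d$. Applying (3) $d$ times gives (4) with $\rho=1-e^{-\lambda\mu/M}$.

For cyclic order, let $\mathbf e$ list the residuals met during the sweep, and put $S=\|\mathbf e\|^2$. With $u$ taken at the start of the sweep,
$$\mathbf e=X^\top(u-v^*)+\Gamma\alpha,\qquad \|\alpha\|\le(\sqrt S+t_n\sqrt d)/\mu,$$
where $\Gamma$ is the strictly lower triangular part of $X^\top AX$. Recursive bisection of the indices writes $\Gamma$ as a sum of $\lceil\log_2d\rceil$ matrices. Each consists of submatrices of $X^\top AX$ on disjoint rows and disjoint columns, so it has norm at most $M\Lambda$. With $C_d=1+\lceil\log_2d\rceil M\Lambda/\mu$, we get
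$$\lambda\mu E\le2C_d^2(S+dt_n^2).$$
Summing (3) over the sweep now gives (4) with $\rho=\lambda\mu/(2MC_d^2)$.

By induction, (4) yields $E_n\le C_0(1-\rho/2)^n$ with $C_0=\max(E_0,4/\mu)$. This proves part 2.

By (3), the expected sum of $e^2$ in sweep $n$ is at most $M(E_n-E_{n+1}+dt_n^2/\mu)$. Summation by parts gives
$$\sum_{n<T}\frac{E_n-E_{n+1}}{t_n^2}\le\frac{E_0}{t_0^2}+\frac\rho2\sum_{1\le n<T}\frac{E_n}{t_n^2}\le C_0d\Big(\frac1\rho+\frac T2\Big).$$
Part 3 follows because $|e|/t\le1+e^2/t^2$. ∎

### A.2 Recovery of the Gains

Throughout this subsection, Assumption 1 holds and $p=\phi(0)$.

**The probe.** There are $r_*\ne0$ and $\phi_*$ such that, on each bounded set of $r\neq r_*$, for some $c>0$,
$$\frac{\phi_*-\phi(r)}{r-r_*}\ge c.\tag{5}$$
If $\phi$ has a jump, take $r_*$ there and let $\phi_*$ be the mean of the one-sided limits. Otherwise $\phi$ is locally Lipschitz and nonconstant, so $\phi'(r_*)<0$ at some $r_*\ne0$, and we take $\phi_*=\phi(r_*)$. In both cases (5) holds near $r_*$, and monotonicity extends it to bounded sets.

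Choose $s_*\neq0$ with the sign of $r_*$, such that $|s_*|\le R$ and $Ms_*^2|\phi_*|\le|r_*|$. Put $z_*=r_*/s_*>0$. Then $z_*+\hat as_*\phi_*\ge0$ for every $\hat a\in[\mu,M]$.

**Small steps.** Choose $r_0,L>0$ so that on $[-r_0,r_0]$ the function $\phi$ is $L$-Lipschitz with values in $[p/2,3p/2]$. Given a bound $Z$ on all real and simulated scores, choose $s_0>0$ with
$$s_0\le\min(R,r_0/Z),\qquad MLs_0^2\le\tfrac12,\qquad \tfrac32Mps_0\le1.$$
A step with $|s|\le s_0$ then moves each score in the direction of $s$, by between $\frac12\mu p|s|$ and $\frac32Mp|s|$. Hence Move takes $O(1)$ steps, and its last step exists by continuity. Reset$(t)$ ends with $|z|\le t$ after $O(1+|z_{\rm start}|/t)$ samples.

The bound $Z$ can be fixed before $s_0$. Suppose all scores and endpoints are bounded by $Y\ge1$ when a Move or Reset begins. One score travels at most $2Y$, and every other travels at most $3M/\mu$ times as far. By induction on the steps, all stay below $(1+6M/\mu)Y$, provided $Z$ is at least this large. Every calibration round and correction below uses at most eight routines and one probe. Each starts from a score bounded independently of $s_0$, and the probe does not depend on $s_0$.

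**Comparison with a simulation.** Apply the same step $|s|\le s_0$ to a real score $z$ and a simulated score $\hat z$. Write $\phi(sz)-\phi(s\hat z)=-\kappa s(z-\hat z)$ with $\kappa\in[0,L]$. Put $\omega=1-\kappa as^2\in[\frac12,1]$ and $D=z/a-\hat z/\hat a$. Then (1) gives
$$z^+-\hat z^+=\omega(z-\hat z)+(a-\hat a)s\phi(s\hat z),\tag{6}$$
$$D^+=\omega D-\kappa s^2(a-\hat a)\hat z/\hat a.\tag{7}$$

**Lemma 5.** *Let $c_1>0$ be a sufficiently small constant and let $0<\gamma\le\frac12$. Started from $|z|=O(1)$, Algorithm 1 uses $O(\log\frac1\gamma)$ samples and ends with $|\hat a_i-a_i|\le\gamma$ and $|z|\le\gamma$.*

*Proof.* Take $c_1\le\min(1,1/(M-\mu))$. Each round multiplies $\Delta$ by $\frac34$. It suffices to show that a round costs $O(1)$ samples and preserves the invariant $a\in\mathcal I$, $|z|\le c_1\Delta$. Below, $\Delta$ and $\hat a$ keep their values from the start of the round.

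*The deleted quarter does not contain $a$.* This is clear if $|a-\hat a|<\Delta/4$. Otherwise let $\varsigma=\operatorname{sign}(a-\hat a)$.

The first Move has at most $n_0=O(1)$ steps. Its terms $s\phi(s\hat z)$ are nonnegative and sum to $z_*/\hat a$. Put $c_2=2^{-n_0}z_*/(8M)$ and require $c_1\le c_2$. By (6), just before the probe,
$$\varsigma(z-z_*)\ge2c_2\Delta-c_1\Delta\ge c_2\Delta.$$

During both Moves we have $\hat z\ge0$, so (7) gives $\varsigma D^+\le\omega\,\varsigma D$. In particular, $\varsigma D\le c_1\Delta/\mu$ before the probe. At the probe the simulated score becomes $z_*+\hat as_*\phi_*$. By (5), this changes $\varsigma D$ by
$$\varsigma s_*\big(\phi(s_*z)-\phi_*\big)\le-cs_*^2\,\varsigma(z-z_*)\le-cs_*^2c_2\Delta.$$
If $c_1<\mu cs_*^2c_2$, then $\varsigma D$ becomes negative and stays negative during the second Move. That Move ends at $\hat z=0$, so $\varsigma z<0$. The answer is $-\varsigma$, and the correct quarter is deleted.

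*Step (c) costs $O(1)$.* By (6), $|z-z_*|=O(\Delta)$ before the probe. The function $\phi$ is locally bounded, and is Lipschitz on each side of $r_*$ near $r_*$. So after the probe, the real score is within $O(\Delta)$ of one of three candidates,
$$z_*+\hat as_*\psi,\qquad\psi\in\{\phi(r_*-),\ \phi(r_*),\ \phi(r_*+)\}.$$
The teacher simulates all three, with gain $\hat a$, through the rest of the round. By (6), after $n$ further steps the correct candidate is within $O((1+n)\Delta)$ of the real score.

For $j=1,2,3$, the teacher moves candidate $j$ to $0$ and runs Reset$(\frac34c_1\Delta)$, aborting it after $n_j$ steps. It stops as soon as a Reset finishes, which restores the invariant. If candidate $j$ is correct, its Reset starts from $|z|=O((1+n_1+\dots+n_{j-1})\Delta)$. Hence constants $n_1,n_2,n_3$, chosen in this order, guarantee that some Reset finishes. ∎

**Proof of Theorem 1.** We will take $\gamma\le1/(2\sqrt d)$. Apply (3) with $0$ in place of $v^*$. Each calibration increases $u^\top A^{-1}u$ by at most $\gamma^2/\mu$. So $\|u\|^2\le M(B^2+1)/\mu$ before each calibration and before the first sweep.

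Consider a correction with residual $e$ and tolerance $t$. By (6), there is a constant $C\ge1$ such that the first Move ends with $|z|\le|e|+C\gamma$, and the last Move ends with $|z-\theta_i|\le t/2+C\gamma$. Set $\gamma=t_T/(2C)$. The procedure is then a valid $t$-correction and costs $O(1+|e|/t)$ samples.

Take $T=\lceil C'\rho^{-1}\log\frac1{\epsilon\delta}\rceil$ with a large constant $C'$. Lemma 4 gives $\mathbb E\|u-v^*\|^2\le\epsilon^2\delta$, and Markov's inequality gives the success probability. The sweeps cost $O(dT)$ in expectation. Calibration costs $O(d\log\frac1\gamma)=O(d\log\frac d{\epsilon\delta})$. For cyclic order, take $\delta=\frac12$; all bounds then hold deterministically. ∎

### A.3 The Lower Bound

**Proof of Theorem 2.** We first check that each update map $U$ on $\mathbb R^d$ satisfies $\operatorname{vol}(U^{-1}S)\le2\operatorname{vol}(S)$ for measurable $S$. For the hinge and absolute losses, $U$ agrees with one of two translations outside a null set. In the smooth case, $U$ preserves each line parallel to $x$. It acts there as $z\mapsto z-\mu\|x\|^2\partial_z\ell(z,y)$, whose difference quotients are at least $\frac12$, so Fubini's theorem applies.

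Draw $u^0$ uniformly from the ball of radius $B$, and fix the teacher's randomness. The teacher is then a binary decision tree. A leaf with $Q$ queries and $T$ teaching samples applies a fixed composition of $T$ update maps. The probability of reaching it and succeeding is therefore at most $2^T(\epsilon/B)^d$. Kraft's inequality gives $\sum_{\rm leaves}2^{-Q}\le1$, so
$$\Pr[\text{success and }T+Q\le n]\le2^n(\epsilon/B)^d.$$
Average over the teacher's randomness and take $n=d\log_2\frac B\epsilon-2$. Then $\Pr[T+Q>n]\ge\frac34-\frac14$, and so $\mathbb E[T+Q]\ge n/2$. ∎

### A.4 Corrections without Feedback

Now Assumption 2 holds, with $p=\phi(0)>0$ and $p'=-\phi'(0)>0$.

A *block* with scale $\sigma$ and bias $b$ consists of the four steps $s=\sigma\chi$, with
$$\chi=1+b,\quad-1+b,\quad-1+b,\quad1+b.$$
In the variables $\zeta=\sigma z$ and $\alpha=\sigma^2a$, a step is $\zeta\leftarrow\zeta+\alpha\chi\phi(\chi\zeta)$. A block therefore acts as
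$$\Phi(\alpha,\zeta,b)=\zeta+\alpha H(\alpha,\zeta,b),$$
where $H$ is analytic near the origin and does not depend on $\sigma$. To first order in $(\alpha,\zeta,b)$, the four steps start from $\zeta$, $\zeta+\alpha p$, $\zeta$ and $\zeta-\alpha p$. The terms in $\alpha$ cancel, leaving
$$H=4pb-4p'\zeta+O(\alpha^2+\zeta^2+b^2).\tag{8}$$

The first lemma makes the block linear to high order. Its variable $\tau$ will be the scaled target $\sigma\theta$.

**Lemma 6.** *For each integer $k\ge2$ there are real-analytic functions $b_0(\tau)$, $\beta(\alpha,\tau)$, $\Psi(\beta,\tau,\xi)$, $J(\beta,\tau,\xi,h)$ and $g(\beta,\tau)$, defined near the origin and vanishing there, with the following properties. First, $\beta=\alpha\,(4p'+O(|\alpha|+|\tau|))$. Second, for $\beta=\beta(\alpha,\tau)$,*
$$\Phi\Big(\alpha,\Psi(\beta,\tau,\xi),\,b_0(\tau)+\tfrac{p'}ph\Big)=\Psi\Big(\beta,\tau,\,e^{-\beta}\xi+\beta J(\beta,\tau,\xi,h)\Big),\tag{9}$$
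$$\Psi\big(\beta,\tau,\beta g(\beta,\tau)\big)=\tau.\tag{10}$$
*Third, $J=h+hJ_1(\beta,\tau,\xi,h)+\xi^kJ_2(\beta,\tau,\xi)$, where $J_1,J_2$ are analytic and $J_1(0)=0$.*

*Proof.* By (8) and the implicit function theorem, there are analytic $b_0(\tau)$ and $\zeta^*(\alpha,\tau)$, vanishing at the origin, with
$$H(0,\tau,b_0(\tau))=0,\qquad H(\alpha,\zeta^*,b_0(\tau))=0.$$
Uniqueness gives $\zeta^*(0,\tau)=\tau$. Since (8) has no linear term in $\alpha$, we also have $\partial_\alpha\zeta^*(0,0)=0$.

Let $H^*=\partial_\zeta H(\alpha,\zeta^*,b_0)$ and $\beta=-\log(1+\alpha H^*)$. Then $(\beta,\tau)$ are analytic coordinates, and $\alpha/\beta$ is analytic with value $1/(4p')$ at the origin. The case $k=2$ holds with
$$\Psi=\zeta^*+\xi,\qquad g=\frac{\tau-\zeta^*}\beta,\qquad J=\frac\alpha\beta\Big[H\big(\alpha,\zeta^*+\xi,b_0+\tfrac{p'}ph\big)-H^*\xi\Big].$$

To pass from $k$ to $k+1$, use the new coordinate
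$$\xi'=\xi+c\,\xi^k,\qquad c=\frac{\beta J_2(\beta,\tau,0)}{e^{-\beta}-e^{-k\beta}}.$$
The denominator has a simple zero at $\beta=0$, so $c$ is analytic. For $h=0$, the map $\xi\mapsto e^{-\beta}\xi+\beta J$ becomes $\xi'\mapsto e^{-\beta}\xi'+O(\xi'^{\,k+1})$.

At $\beta=0$ the map is the identity for every $h$, so it still has the form $e^{-\beta}\xi'+\beta J'$ with $J'$ analytic. Its $h$-derivative at $\xi=h=0$ is unchanged, so $\partial_hJ'(0)=1$. Finally, compose $\Psi$ with the inverse change of coordinate, and replace $g$ by $g+c\beta^{k-1}g^k$. ∎

To first order, a bias applied $j$ blocks before the end is weighted by $e^{-\beta j}$. The teacher can thus realize polynomials in the unknown quantity $q=e^{-\beta}$. The next lemma approximates $\beta$ itself by such a polynomial, with small coefficients.

Let $\mathcal W$ be the Banach algebra of real power series in $q$ with absolutely summable coefficients. Its norm $\|\cdot\|_1$ is the sum of their absolute values.

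**Lemma 7.** *For all integers $m,K\ge1$ there is a polynomial $P$ with $\|P\|_1\le7/K$ such that $|P(e^{-\beta})-\beta|\le2^{-m}$ whenever $0\le\beta\le1/(2mK)$.*

*Proof.* Take the nodes $y_j=Kj^2$ for $1\le j\le m$. Their Lagrange weights for evaluation at $0$ are $l_j=\prod_{i\ne j}i^2/(i^2-j^2)$, and
$$|l_j|=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\le2.$$
Put $P(q)=\sum_jl_j(1-q^{y_j})/y_j$. Then $\|P\|_1\le\frac4K\sum_jj^{-2}\le7/K$.

The function $F(y)=(1-e^{-\beta y})/y=\beta\int_0^1e^{-\beta yr}\,dr$ satisfies $F(0)=\beta$, and $|F^{(m)}|\le\beta^{m+1}$ on $[0,\infty)$. The interpolation remainder formula gives
$$|P(e^{-\beta})-\beta|\le\frac{\beta^{m+1}}{m!}\prod_jy_j=\beta^{m+1}K^m\,m!\le2^{-m}.\qquad∎$$

**Lemma 8.** *Fix $Z>0$ and $\nu\in(0,1]$. For all sufficiently large $m$ and every $|\theta|\le Z$, there is a sequence of $O(m^{2+\nu})$ steps that brings every score $|z|\le Z$ to within $2^{-m/2}$ of $\theta$, for every gain $a\in[\mu,M]$.*

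*Proof.* Apply Lemma 6 with an integer $k>1+2/\nu$. Set
$$K=\lceil m^\nu\rceil,\quad\sigma^2=\frac1{10p'MmK},\quad\tau=\sigma\theta,\quad\beta_0=\frac\mu{4MmK},\quad N=\Big\lceil\frac m{\beta_0}\Big\rceil,$$
and take $P$ from Lemma 7. All limits below are as $m\to\infty$, uniformly in $a,z,\theta$. We have $N=O(m^{2+\nu})$ and $NK^{-k}\to0$. For large $m$,
$$\beta_0\le3p'\alpha\le\beta\le5p'\alpha\le1/(2mK).$$

Fix a small constant $r>0$ with two properties.

- The power series of $J_1,J_2,g$ converge absolutely when all arguments have size at most $2r$, and the absolute sum for $J_1$ is then at most $\frac14$.
- For $|h|\le r$, and the other variables in a fixed neighborhood of $0$, identity (9) holds, the bias is at most $1$ in absolute value, and $-5p'\le\partial_\zeta H\le-3p'$.

*Choosing the biases.* For $h\in\mathbb R^N$ with $\sum_j|h_j|\le r$, define elements of $\mathcal W$ by
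$$f_0=0,\qquad f_{n+1}=qf_n+J(P,\tau,Pf_n,h_n)\quad(0\le n<N).$$
Write $f_n=\sum_{j<n}h_jq^{n-1-j}+\mathcal E_n$. Suppose $\|f_j\|_1\le2r$ for all $j<n$. Then $\|Pf_j\|_1\le14r/K$, and for large $m$ the form of $J$ gives
$$\|\mathcal E_n\|_1\le\frac r4+O\big(N(14r/K)^k\big)\le\frac r2.$$
Hence $\|f_n\|_1\le2r$. By induction, the recursion is well defined and continuous in $h$.

Let $\bar g=g(P,\tau)\in\mathcal W$. Since $g(0,0)=0$, we have $\|\bar g\|_1\le r/2$ for large $m$. Map $h$ to the vector whose $j$-th entry is the coefficient of $q^{N-1-j}$ in $\bar g-\mathcal E_N$. This continuous map sends the $\ell_1$ ball of radius $r$ into itself, so it has a fixed point by Brouwer's theorem. At that point,
$$f_N-\bar g\ \text{ is divisible by }q^N\text{ and has norm at most }3r.\tag{11}$$

The teaching sequence consists of $N$ blocks with scale $\sigma$ and biases $b_0(\tau)+\frac{p'}ph_n$. It depends on neither $a$ nor $z$. Its steps have size at most $2\sigma\le R$.

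*Comparing with the real learner.* Fix $a$, and hence $\alpha$ and $\beta$. Let $\Phi_n$ be the resulting map of block $n$. Evaluation at $q=e^{-\beta}$ is an algebra homomorphism on $\mathcal W$ of norm one. Put $\tilde\beta=P(e^{-\beta})$ and $\xi_n=\tilde\beta f_n(e^{-\beta})$, so that $\xi_n=o(1)$. The recursion and (11) give
$$\xi_{n+1}=e^{-\beta}\xi_n+\tilde\beta J(\tilde\beta,\tau,\xi_n,h_n),\qquad\xi_N=\tilde\beta g(\tilde\beta,\tau)+O(e^{-m}).$$
By Lemma 7, replacing $\tilde\beta$ by $\beta$ on the right-hand sides costs $O(2^{-m})$. So, by (9) and (10), the numbers $\bar\zeta_n=\Psi(\beta,\tau,\xi_n)=o(1)$ satisfy
$$\bar\zeta_{n+1}=\Phi_n(\bar\zeta_n)+O(2^{-m}),\qquad\bar\zeta_N=\tau+O(2^{-m}).$$

On a fixed interval around $0$, each $\Phi_n$ has derivative in $[0,1-\beta_0]$. The real trajectory starts at $\zeta_0=\sigma z=o(1)$. By induction it stays in this interval and satisfies
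$$|\zeta_n-\bar\zeta_n|\le(1-\beta_0)^n|\zeta_0-\bar\zeta_0|+O(n2^{-m}).$$
Since $\beta_0N\ge m$, the final score differs from $\theta$ by $O(N2^{-m}/\sigma)$. This is at most $2^{-m/2}$ for large $m$. ∎

**Proof of Theorem 3.** Use $T=\lceil C\rho^{-1}\log\frac1\epsilon\rceil$ cyclic sweeps, with a large constant $C$. Let $Z\ge B$ be the bound from part 1 of Lemma 4, which depends only on $B,\mu,M$. Implement every correction by Lemma 8, with $m=O_\nu(\log\frac d\epsilon)$ large enough that $2^{-m/2}\le t_T$.

By induction, each correction starts from $|z|\le Z$ and is therefore valid. Lemma 4 then gives $\|u-v^*\|\le\epsilon$ for every admissible $(A,u^0)$. The sequence is fixed in advance, and its length is
$$O(dT\,m^{2+\nu})=O_\nu\Big(d\log^2(2d)\log^{3+\nu}\frac d\epsilon\Big).\qquad∎$$
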